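# An $O(n)$ Off-policy Temporal-difference Algorithm that Converges to a Near-best Linear Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference methods make off-policy learning stable at a cost linear in the number of features, but their limit can be arbitrarily far from the value function. We give an algorithm of linear complexity whose limit is accurate for every finite Markov decision process and every set of features. The *moment-weighted temporal-difference* (MTD) algorithm is TD(0) with bounded sample weights, which are computed from a number of auxiliary vectors that depends on neither the number of features nor the number of states. It learns from isolated transitions and forms no products of likelihood ratios. It does not require the value function or any density ratio to be representable, or the TD matrix to be invertible. We prove that MTD converges with probability one, with mean squared error $O(1/t)$. The error of its limit is at most about $2/(1-\gamma)$ times the best uniform approximation error, and no algorithm, whatever its memory, can essentially improve this factor.

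## 1 Off-policy learning and its fixed points

On-policy TD(0) with linear function approximation comes with two guarantees (Tsitsiklis & Van Roy 1997). It converges, and the error of its limit is at most a fixed multiple of the smallest error the features allow. Both are lost when transitions are sampled off-policy.

Sutton, Szepesvári and Maei (2008) recovered the first. Their GTD algorithm is stable while combining off-policy updates, bootstrapping, linear function approximation, and $O(n)$ memory and time per step. It uses transitions one at a time and avoids products of likelihood ratios. However, GTD and its successors converge to the off-policy TD solution, for which the second guarantee fails (Kolter 2011).

Two states suffice to see the failure. Suppose they are sampled equally often, both lead to the second state, and every reward is 1. With $\gamma=0.9$, both have value 10. If the single feature takes the values $x$ and 1, the TD solution is $(x+1)/(x^2-0.9x+0.1)$. This has a pole near $x=0.77$, where the feature can fit both values to within 1.4.

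Known remedies each give up part of what GTD achieved. They multiply likelihood ratios along trajectories, assume that a density ratio can be represented, solve a semidefinite program, or build a model whose size grows with the state space. We review them in Section 7.

In this paper we show that none of these concessions is necessary. Let $\rho$ bound the one-step mismatch between the target and behavior policies. For any $\eta\in(0,1]$, our algorithm stores $O\big((1+\log\rho)/(\eta^2(1-\gamma)^2)\big)$ vectors of length $n$ and converges to a parameter $\theta_\infty$ with

$$\|V_{\theta_\infty}-V\|_2\le\frac{2(1+\eta)^2}{1-\gamma}\,\min_\theta\|V_\theta-V\|_\infty, \tag{1}$$

where the left side is the root-mean-square error under the sampling distribution. To our knowledge, no earlier algorithm of linear complexity that learns from isolated transitions has been shown to have any approximation factor independent of the features.

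The method rests on two observations. First, sample weights need not reproduce the on-policy distribution. It is enough that they satisfy one inequality between second-moment matrices of the features. Second, although that inequality concerns $n\times n$ matrices, it follows from the second-order optimality condition of an objective in only $k$ vectors, up to a relative error of order $1/k$.

## 2 The i.i.d. formulation and the one-step mismatch

A target policy in a finite Markov decision process determines a transition matrix $P$, rewards with $|r|\le1$, and a value function $V$ with discount rate $\gamma\in[0,1)$. States are observed only through feature vectors $\phi(s)\in\mathbb R^n$ with $|\phi(s)|\le 1$. The approximation is $V_\theta(s)=\theta^\top\phi(s)$. We write $|\cdot|$ for Euclidean and Frobenius norms.

In the i.i.d. formulation, each sample is generated by drawing $s$ from a distribution $\mu$ and then drawing $r$ and $s'$ under the target policy. The learner receives $(\phi,r,\phi')=(\phi(s),r,\phi(s'))$. The TD error is $\delta=r+\gamma\theta^\top\phi'-\theta^\top\phi$. We use $\mathbb E$ for expectation over one fresh sample and $\mathsf E$ for expectation over a run of an algorithm.

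**Assumption A1.** There is a known $\rho\ge1$ such that $\sum_s\mu(s)P(s,s')\le\rho\,\mu(s')$ for all $s'$.

Every $\mu$ of full support satisfies A1 for some $\rho$. When the data come from a behavior policy $\pi_b$ with stationary distribution $\mu_b$, the constant depends only on the two policies:

- For a deterministic target policy $\pi$, keeping the transitions that agree with $\pi$ gives $\mu(s)\propto\mu_b(s)\pi_b(\pi(s)|s)$. These transitions carry at most $\mu_b(s')$ of the stationary flow into $s'$, so $\rho=1/\min_s\pi_b(\pi(s)|s)$ suffices.
- For action values, treat state–action pairs as states and let the learner draw the next action from $\pi$. Then $\rho=\max_{s,a}\pi(a|s)/\pi_b(a|s)$ suffices.

In neither case does the learner need the behavior probabilities themselves.

Under A1 the support of $\mu$ is closed under $P$, and we discard all other states. Let $\|\cdot\|_p$ be the norm of $L_p(\mu)$. Jensen's inequality and A1 give

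$$\|Pf\|_p\le\rho^{1/p}\|f\|_p\qquad(p\ge1). \tag{2}$$

Fix any $p\ge4$ and $\kappa\in(0,1)$ with $\gamma\rho^{1/p}\le\kappa$, which is always possible, and put

$$m=\frac p2-1,\qquad q=1+\frac1m,\qquad\tilde\gamma=\frac{\gamma^2}{\kappa}.$$

The exponent $q\in(1,2]$ is conjugate to $p/2$, and $\tilde\gamma\le\kappa$. Define the adjoint of $P$ by $(P^*h)(s')=\sum_s\mu(s)h(s)P(s,s')/\mu(s')$. By duality from (2) with exponent $p/2$,

$$\tilde\gamma\,\|P^*h\|_q\le\kappa\|h\|_q. \tag{3}$$

Let $C=\mathbb E[\phi\phi^\top]$. The features may be linearly dependent; all of them lie in the range of $C$. Let $\lambda\in(0,1]$ be a lower bound on the nonzero eigenvalues of $C$. We take $\lambda$ as known until Section 5.

The following stronger condition is the pushforward concentrability of Xie and Jiang (2021). We use it only to improve constants.

**Assumption A2.** $P(s,s')\le\rho\,\mu(s')$ for all $s,s'$.

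## 3 The MTD(0) algorithm

For a nonnegative weighting $h$ of the states, define

$$G(h)=\mathbb E[h(s)\phi\phi^\top],\qquad G'(h)=\mathbb E[h(s)\phi'\phi'^\top]=G(P^*h).$$

We will see that TD(0) weighted by $h$ has both on-policy guarantees if $\|h\|_q\le1$ and

$$G(h)\succeq(1-\kappa)C+\tilde\gamma\,G'(h). \tag{4}$$

One solution is the fixed point of $h\mapsto1-\kappa+\tilde\gamma P^*h$, which is an emphatic weighting (Sutton, Mahmood & White 2016). It is an arbitrary function of the state and cannot be stored. We therefore imitate the fixed-point iteration. Given the current weighting $\bar h$, let $g=1-\kappa+\tilde\gamma P^*\bar h$. We seek a compactly described $h$ with $G(h)\succeq G(g)$ and $\|h\|_q\le\|g\|_q$, both approximately.

Our weightings are described by an $n\times k$ matrix $U$:

$$h_U(s)=\psi\big(|U^\top\phi(s)|^2\big),\qquad\psi(z)=\frac{Wz^m}{W+z^m}.$$

Here $W\ge1$ is a cap on the weights. The function $\psi$ is increasing and satisfies

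$$z\psi'(z)=m\psi(z)\big(1-\psi(z)/W\big)\le m\psi(z). \tag{5}$$

With $\Psi(z)=\int_0^z\psi$ and a small $\xi>0$, consider the objective

$$F(U)=\tfrac12\mathbb E\big[\Psi(|U^\top\phi|^2)-g(s)|U^\top\phi|^2\big]+\xi|U|^2 .$$

Although $g$ is unknown, $F$ is the expectation of the observable quantity

$$f(U)=\tfrac12\big[\Psi(|U^\top\phi|^2)-(1-\kappa)|U^\top\phi|^2-\tilde\gamma\,\bar h(s)|U^\top\phi'|^2\big]+\xi|U|^2. \tag{6}$$

To see what $F$ accomplishes, fix any unit vector $v\in\mathbb R^n$ and move the $l$th column of $U$ in direction $v$. With $y=U^\top\phi$, the second derivative of $F$ along this direction is

$$\partial^2_{v,l}F(U)=\mathbb E\big[\big(\psi(|y|^2)+2\psi'(|y|^2)y_l^2-g\big)(v^\top\phi)^2\big]+2\xi .$$

Averaging over the columns and using (5) gives

$$\frac1k\sum_{l=1}^k\partial^2_{v,l}F(U)\le v^\top\Big[\Big(1+\frac{2m}k\Big)G(h_U)-G(g)\Big]v+2\xi. \tag{7}$$

Wherever $F$ has no negative curvature, $G(h_U)$ therefore nearly dominates $G(g)$ in all $n$ directions. The relative error $2m/k$ does not involve $n$. A small gradient will in turn bound $\|h_U\|_q$. The objective is not convex, but we need only these two local conditions, and noisy gradient descent supplies them.

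MTD(0) stores $\theta$, initially zero, together with $U$ and a frozen copy $\bar U$. On sample $t$ it computes $w_t=\psi(|\bar U^\top\phi_t|^2)$ and applies

$$\theta_{t+1}=\theta_t+\alpha_tw_t\delta_t\phi_t \tag{8}$$

and

$$U\leftarrow U+\beta\Big[\big(1-\kappa-\psi(|U^\top\phi_t|^2)\big)\phi_t\phi_t^\top U+\tilde\gamma w_t\phi_t'\phi_t'^\top U-2\xi U\Big]+\sqrt{2\beta\tau}\,Z_t, \tag{9}$$

where $Z_t$ has independent standard Gaussian entries. Update (9) is a noisy gradient step on (6) with $\bar h=h_{\bar U}$. The updates are scheduled as follows.

- A *stage* consists of $N$ samples. At its start, $U$ is redrawn with independent $\mathcal N(0,1/(nk))$ entries, and $t^*$ is drawn uniformly from $\{1,\dots,N\}$. Update (8) is applied to every sample, and update (9) to the first $t^*$. At the end of the stage, $\bar U\leftarrow U$.
- A *cycle* consists of $J$ stages. At its start, $\bar U\leftarrow0$.

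The algorithm stores $(2k+1)n+O(k)$ numbers besides the current sample and uses $O(kn)$ operations per step.

## 4 Convergence

Fix $\eta\in(0,1]$ and set

$$\varepsilon=\frac{\eta(1-\kappa)}4,\qquad k=\Big\lceil\frac{2m}\varepsilon\Big\rceil. \tag{10}$$

Thus $k$ depends only on $p$, $\kappa$ and $\eta$. The remaining parameters do not affect the number of operations per step. Let

$$\xi=\frac{\varepsilon\lambda}8,\quad J=\Big\lceil\frac1\xi\Big\rceil,\quad W=\frac{(4/\xi)^m}\varepsilon,\quad d=nk,\quad\Lambda=14m^2W,\quad\omega=\frac{\xi^2\varepsilon^2}{JW}.$$

Under A2 we may take $W=2\rho/\varepsilon$ instead. For update (9), let

$$\tau=\frac\omega{2d\Lambda},\qquad\beta=\Big(\frac{\tau\omega\xi}{33d^2\Lambda^3}\Big)^2,\qquad N=\lceil\beta^{-3/2}\rceil. \tag{11}$$

Finally, let $\nu=(1-\kappa)\lambda/3$ and $i_0=\lceil128W^2/\nu^2\rceil$. Throughout cycle $i=0,1,\dots$, use $\alpha_t=\bar\alpha_i/(JN)$, where $\bar\alpha_i=2/(\nu(i+i_0))$.

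**Theorem 4.1** (Convergence and accuracy of MTD(0)). *Assume A1 and i.i.d. samples. Let $\bar w(s)$ be the expected weight that MTD(0) assigns to state $s$, averaged over a cycle. Then:*

*(a) The matrix $A_{\bar w}=\mathbb E[\bar w(s)\phi(\phi-\gamma\phi')^\top]$ satisfies $v^\top A_{\bar w}v\ge\frac{1-\kappa}3v^\top Cv$ for all $v$.*

*(b) With probability one, $\theta_t$ converges to the unique $\theta_\infty$ in the range of $C$ that solves $\mathbb E[\bar w(s)\delta\phi]=0$. Moreover $\mathsf E|\theta_t-\theta_\infty|^2\le M/t$, where $M$ is a fixed polynomial in $n$, $k$, $1/\lambda$ and $W$.*

*(c) The limit satisfies*

$$\|V_{\theta_\infty}-V\|_2\le\frac{2(1+\eta)}{1-\kappa}\,\min_\theta\|V_\theta-V\|_p. \tag{12}$$

To obtain (1), choose

$$\kappa=\frac{\gamma+\eta}{1+\eta},\qquad p=\max\Big\{4,\frac{2\log\rho}{\eta(1-\gamma)}\Big\}. \tag{13}$$

These are admissible because $\log(\kappa/\gamma)\ge\kappa-\gamma\ge\eta(1-\gamma)/2$. With this choice and A2, the constant $M$ is polynomial in $n$, $1/\lambda$, $\rho$, $1/\eta$ and $1/(1-\gamma)$. Part (a) says that the mean update has, up to a constant, the same lower bound as that of on-policy TD(0). If $V$ is representable, part (c) says that it is recovered exactly, even when the unweighted TD matrix is singular.

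The proof uses two lemmas. The first is a general fact about noisy gradient descent.

**Lemma 4.2.** *Let $\xi,\omega\in(0,1]$ and $\Lambda\ge1$, and define $\tau,\beta,N$ by (11). Let $f_0,f_1,\dots$ be drawn i.i.d. from a finite family of $C^2$ functions on $\mathbb R^d$. Suppose that each has value and gradient zero at the origin, and a Hessian that is bounded by $\Lambda$ and $\Lambda$-Lipschitz in operator norm. Suppose that their mean $F$ satisfies*

$$F(x)\ge-2,\qquad\langle x,\nabla F(x)\rangle\ge\xi|x|^2-4 .$$

*Let $x_0\sim\mathcal N(0,I/d)$ and $x_{t+1}=x_t-\beta\nabla f_t(x_t)+\sqrt{2\beta\tau}\,\zeta_t$, with independent standard Gaussian $\zeta_t$. Then, for an independent $t^*$ uniform on $\{1,\dots,N\}$,*

$$\mathsf E|\nabla F(x_{t^*})|^2\le\omega,\qquad\mathsf E\,\nabla^2F(x_{t^*})\succeq-\omega I .$$

*Proof.* We compare the change in $\mathsf EF(x_t)$ with the change in the entropy of $x_t$. Put $K=d^2\Lambda^3/\xi$, $\sigma=\sqrt{2\beta\tau}$, and $y_t=x_t-\beta\nabla f_t(x_t)$. By (11), we have $\tau d\le1/2$, $\beta\le\xi/(2\Lambda^2)$, and $33K\sqrt\beta=\tau\omega$.

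Since $|\nabla f_t(x)|\le\Lambda|x|$,

$$\mathsf E|x_{t+1}|^2\le(1-2\beta\xi+\beta^2\Lambda^2)\mathsf E|x_t|^2+8\beta+2\beta\tau d\le(1-\beta\xi)\mathsf E|x_t|^2+10\beta .$$

Hence $\mathsf E|x_t|^2\le10/\xi$ for all $t$. Fix a unit vector $u\in\mathbb R^d$ and define

$$a_t=\mathsf E|\nabla F(x_t)|^2,\qquad b_t=\mathsf E\operatorname{tr}\nabla^2F(x_t),\qquad c_t=\mathsf E\,u^\top\nabla^2F(x_t)u .$$

Let $\bar a,\bar b,\bar c$ be their averages over $t=1,\dots,N$. Note that $a_t\le10K$ and $\tau|b_t|\le K$.

*The objective.* Taylor's theorem gives

$$\mathsf EF(y_t)\le\mathsf EF(x_t)-\beta a_t+5K\beta^2,$$

$$\mathsf EF(x_{t+1})\le\mathsf EF(y_t)+\beta\tau\,\mathsf E\operatorname{tr}\nabla^2F(y_t)+\tfrac\Lambda6\sigma^3\mathsf E|\zeta_t|^3 .$$

We have $\mathsf E|\zeta_t|^3\le3d^{3/2}$ and $\mathsf E\operatorname{tr}\nabla^2F(y_t)\le b_t+d\Lambda\,\mathsf E|y_t-x_t|\le b_t+4K\beta$. Therefore

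$$\mathsf EF(x_{t+1})-\mathsf EF(x_t)\le-\beta(a_t-\tau b_t)+8K\beta^{3/2}.$$

Sum over $t=0,\dots,N-1$ and use $\mathsf EF(x_0)-\mathsf EF(x_N)\le\Lambda/2+2\le3K$. Shifting the index by one changes the average of $a_t-\tau b_t$ by at most $22K/N$. Since $1/(\beta N)\le\sqrt\beta$,

$$\bar a-\tau\bar b\le8K\sqrt\beta+\frac{25K}{\beta N}\le\tau\omega. \tag{14}$$

In particular $\bar a\le\tau d\Lambda+\tau\omega\le\omega$, which is the first claim.

*The entropy.* Let $H$ denote differential entropy. All entropies below are finite, being bounded above through second moments and below by induction on $t$. Given $f_t$, the map $x\mapsto x-\beta\nabla f_t(x)$ is a diffeomorphism. Also $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$. Thus

$$H(y_t)\ge H(y_t\mid f_t)=H(x_t)+\mathsf E\log\det\big(I-\beta\nabla^2f_t(x_t)\big)\ge H(x_t)-\beta b_t-K\beta^2 .$$

Expressing the mutual information of $\zeta_t$ and $x_{t+1}$ in two ways gives

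$$H(x_{t+1})-H(y_t)=H(\zeta_t)-H(\zeta_t\mid x_{t+1}).$$

Let $\chi$ be a Lipschitz $C^1$ vector field. The conditional entropy is at most the cross-entropy with respect to $\mathcal N(\sigma\chi(x_{t+1}),I)$. Gaussian integration by parts then yields

$$H(x_{t+1})-H(y_t)\ge\tfrac12\big(d-\mathsf E|\zeta_t-\sigma\chi(x_{t+1})|^2\big)=\sigma^2\,\mathsf E\big[\operatorname{div}\chi(x_{t+1})-\tfrac12|\chi(x_{t+1})|^2\big].$$

Take $\chi=(I-uu^\top)\nabla F/\tau$ and combine the two entropy bounds:

$$\tau\big(H(x_{t+1})-H(x_t)\big)\ge\beta\big(2\tau b_{t+1}-\tau b_t-2\tau c_{t+1}-a_{t+1}\big)-K\beta^2 .$$

A Gaussian maximizes entropy for a given second moment, so $\tau(H(x_N)-H(x_0))\le\frac{\tau d}2\log(10/\xi)\le5K$. Summing as before gives

$$\tau\bar b-\bar a-2\tau\bar c\le K\beta+\frac{7K}{\beta N}\le\tau\omega. \tag{15}$$

Adding (14) and (15) shows that $\bar c\ge-\omega$. Since $u$ was arbitrary, the second claim follows. $\square$

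The second lemma describes one stage of the algorithm.

**Lemma 4.3.** *Condition on the history before a stage, and suppose that $\bar h=h_{\bar U}$ satisfies $\|\bar h\|_q\le2$. The matrix $U$ at the end of the stage satisfies*

$$(1+\varepsilon)\,\mathsf E\,G(h_U)\succeq(1-\kappa)C+\tilde\gamma\,G'(\bar h)-3\xi I. \tag{16}$$

*With probability at least $1-\xi/(JW)$, it also satisfies*

$$\|h_U\|_q\le1-\kappa+\kappa\|\bar h\|_q+3\varepsilon. \tag{17}$$

*Proof.* We check the hypotheses of Lemma 4.2 for the functions (6). They vanish at the origin along with their gradients.

For smoothness, write $z=|y|^2$. The Hessian of $\frac12\Psi(|y|^2)$ is $\psi(z)I+2\psi'(z)yy^\top$, of norm at most $(1+2m)W$. Differentiating (5) gives $|z\psi''|\le(m+1)\psi'$. For $y\ne0$, the third derivative therefore has norm at most

$$6\psi'z^{1/2}+4|\psi''|z^{3/2}\le(4m+10)\,m\,\psi(z)z^{-1/2}\le14m^2W,$$

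where we used $\psi(z)\le\min\{z^m,W\}$. The other terms of (6) are quadratic and add at most $W+3$ to the norm of the Hessian. Since $|\phi|\le1$, both smoothness conditions hold with $\Lambda=14m^2W$.

Next, (3) gives $\|g\|_q\le1-\kappa+\kappa\|\bar h\|_q\le2$. Let $g_0=\min\{g,\varepsilon W\}$. Then

$$\mathbb E[g-g_0]\le\frac{\mathbb E[g^q]}{(\varepsilon W)^{q-1}}\le\frac4{(\varepsilon W)^{1/m}}=\xi .$$

Under A2 with the alternative value of $W$, we have $P^*\bar h\le\rho\|\bar h\|_1\le2\rho$. Then $g\le\varepsilon W$, and $\mathbb E[g-g_0]\le\xi$ holds trivially.

For $0\le x<W$, the convex conjugate of $\Psi$ is

$$\Psi^*(x)=\int_0^x\psi^{-1}(a)\,da=\int_0^x\Big(\frac a{1-a/W}\Big)^{1/m}da .$$

Consequently

$$\Psi^*(x)\ge\frac{x^q}q,\qquad\mathbb E\,\Psi^*(g_0)\le(1-\varepsilon)^{-1/m}\frac{\|g\|_q^q}q\le4. \tag{18}$$

Young's inequality states that $\Psi(z)+\Psi^*(x)\ge xz$, with equality at $x=\psi(z)$. Apply it with $z=|U^\top\phi|^2\le|U|^2$. It gives $F(U)\ge-\frac12\mathbb E\Psi^*(g_0)+\frac\xi2|U|^2\ge-2$, and

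$$\langle U,\nabla F(U)\rangle=\mathbb E[(h_U-g)z]+2\xi|U|^2\ge\mathbb E\Psi^*(h_U)-\mathbb E\Psi^*(g_0)+\xi|U|^2. \tag{19}$$

The right side is at least $\xi|U|^2-4$, so Lemma 4.2 applies.

By its second conclusion, the left side of (7) has expectation at least $-\omega\ge-\xi$ for every unit $v$. Since $2m/k\le\varepsilon$ and $G(g)=(1-\kappa)C+\tilde\gamma G'(\bar h)$, this proves (16).

By its first conclusion and Markov's inequality, $|\nabla F(U)|^2\le2\xi\varepsilon^2$ with probability at least $1-\xi/(JW)$. On this event, (19) gives

$$\mathbb E\Psi^*(h_U)-\mathbb E\Psi^*(g_0)\le|U||\nabla F(U)|-\xi|U|^2\le\frac{|\nabla F(U)|^2}{4\xi}\le\frac{\varepsilon^2}2 .$$

By (18), $\|h_U\|_q^q\le(1-\varepsilon)^{-1/m}\|g\|_q^q+\varepsilon^2$. Taking $q$th roots, and using $mq=m+1\ge2$ and $q\le2$,

$$\|h_U\|_q\le(1-\varepsilon)^{-1/2}\|g\|_q+\varepsilon\le\|g\|_q+3\varepsilon .$$

This proves (17). $\square$

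*Proof of Theorem 4.1.* The weights do not depend on $\theta$, and their evolution is i.i.d. across cycles. Within a cycle, let $h_0=0$ and let $h_j$ be the weighting produced by stage $j$. Put $\bar w_j=\mathsf Eh_j$. Stage $j$ uses $h_{j-1}$ in (8), so $\bar w=\frac1J\sum_{j=0}^{J-1}\bar w_j$.

*The mean weights.* Since $3\varepsilon=(1-\kappa)3\eta/4$, inequality (17) preserves the bound $\|h_j\|_q\le1+3\eta/4$. By a union bound, this holds for all $j\le J$ except with probability $\xi/W$. The weights never exceed $W$, so

$$\|\bar w_j\|_q\le1+3\eta/4+\xi\le1+\eta,\qquad\|\bar w\|_q\le1+\eta. \tag{20}$$

When $\|h_{j-1}\|_q\le2$ we apply (16). Otherwise we use $(1-\kappa)C+\tilde\gamma G'(h_{j-1})\preceq WI$, on an event of probability at most $\xi/W$. Taking expectations,

$$(1+\varepsilon)G(\bar w_j)\succeq(1-\kappa)C+\tilde\gamma G'(\bar w_{j-1})-4\xi I,\qquad j=1,\dots,J.$$

Average over $j$. The left side becomes $(1+\varepsilon)(G(\bar w)+G(\bar w_J)/J)$, and $G(\bar w_J)\preceq2I$ by (20). Hence

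$$(1+\varepsilon)G(\bar w)\succeq(1-\kappa)C+\tilde\gamma G'(\bar w)-8\xi I .$$

On the range of $C$ we have $8\xi I\preceq\varepsilon C$. On its kernel, $G(\bar w)$ and $G'(\bar w)$ vanish. We obtain the following form of (4):

$$(1+\varepsilon)G(\bar w)\succeq(1-\kappa-\varepsilon)C+\tilde\gamma G'(\bar w). \tag{21}$$

*Part (a).* For $v\in\mathbb R^n$, write $X=v^\top\phi$ and $X'=v^\top\phi'$. Let $c=1-\kappa-\varepsilon=(1-\kappa)(1-\eta/4)$. From $2\gamma XX'\le\kappa X^2+\tilde\gamma X'^2$ and (21),

$$v^\top A_{\bar w}v\ge\Big(1-\frac\kappa2\Big)\mathbb E[\bar wX^2]-\frac{\tilde\gamma}2\mathbb E[\bar wX'^2]\ge\frac c2\big(\mathbb E[\bar wX^2]+\mathbb E[X^2]\big). \tag{22}$$

This proves (a). It follows that $A_{\bar w}$ is invertible on the range of $C$, so $\theta_\infty$ exists and is unique. Also $|\theta_\infty|\le|\mathbb E[\bar wr\phi]|/\nu\le2/\nu$.

*Part (c).* Let $\theta^\circ$ minimize $\|V_\theta-V\|_p$, with minimum $e$. The conditional mean of the TD error at $\theta^\circ$, given the state, is $\bar\delta=(I-\gamma P)(V-V_{\theta^\circ})$. By (2), $\|\bar\delta\|_p\le(1+\kappa)e$. For $v=\theta_\infty-\theta^\circ$, the equation defining $\theta_\infty$ gives

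$$v^\top A_{\bar w}v=\mathbb E[\bar wX\bar\delta]\le\frac c2\mathbb E[\bar wX^2]+\frac1{2c}\mathbb E[\bar w\bar\delta^2].$$

Comparing with (22) and applying Hölder's inequality, we find $\mathbb E[X^2]\le\|\bar w\|_q\|\bar\delta\|_p^2/c^2$. Since $\sqrt{1+\eta}\le(1+\eta)(1-\eta/4)$, the bound (20) yields

$$\|V_{\theta_\infty}-V_{\theta^\circ}\|_2\le(1+\eta)\frac{1+\kappa}{1-\kappa}\,e .$$

Adding $\|V_{\theta^\circ}-V\|_2\le e$ proves (12).

*Part (b).* Let $\Delta_i$ be the value of $\theta-\theta_\infty$ at the start of cycle $i$. It lies in the range of $C$. Put $B=1+2|\theta_\infty|$ and $D=B+2|\Delta_i|$. A step of (8) has length at most $\alpha_tW(B+2|\theta_t-\theta_\infty|)$. Since $\bar\alpha_iW\le1/4$, induction shows that $\theta$ stays within $2\bar\alpha_iWD$ of its starting value throughout the cycle.

Evaluating all of the cycle's TD errors at that starting value therefore changes the total update by at most $4\bar\alpha_i^2W^2D$. After this replacement, the total update has conditional mean $-\bar\alpha_iA_{\bar w}\Delta_i$, because $\bar U$ is independent of each sample it weights. Using (a), $D^2\le2B^2+8|\Delta_i|^2$, and $64\bar\alpha_iW^2\le\nu$,

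$$\begin{aligned}\mathsf E\big[|\Delta_{i+1}|^2\mid\text{past}\big]&\le(1-2\bar\alpha_i\nu)|\Delta_i|^2+8\bar\alpha_i^2W^2D^2\\&\le(1-\bar\alpha_i\nu)|\Delta_i|^2+16\bar\alpha_i^2W^2B^2 .\end{aligned}\tag{23}$$

Here $\bar\alpha_i\nu=2/(i+i_0)$, and the last term is at most $i_0B^2/(i+i_0)^2$. Induction gives $\mathsf E|\Delta_i|^2\le i_0B^2/(i+i_0)$.

By (23), $|\Delta_i|^2+16W^2B^2\sum_{l\ge i}\bar\alpha_l^2$ is a nonnegative supermartingale. It converges almost surely, and its limit is zero by Fatou's lemma. Within cycle $i$ we have $|\theta_t-\theta_\infty|\le2|\Delta_i|+2\bar\alpha_iWB$. Thus $\theta_t\to\theta_\infty$ almost surely, and

$$\mathsf E|\theta_t-\theta_\infty|^2\le9i_0B^2JN/t .$$

Since $m$ and $1/\varepsilon$ are at most $k$, each factor is polynomially bounded in $n,k,1/\lambda,W$. $\square$

The next result covers data from a single trajectory. It requires no knowledge of the mixing time.

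**Theorem 4.4** (Convergence along a trajectory). *Let the transitions come from one behavior trajectory by either construction of Section 2. Assume that their starting states form an irreducible, aperiodic Markov chain with stationary distribution $\mu$, and that A1 holds. Skip $\lceil\log^2(t+1)\rceil$ transitions before giving MTD(0) its $t$th sample. Then $\theta_t$ converges with probability one to the $\theta_\infty$ of Theorem 4.1.*

*Proof.* The chain mixes geometrically. Given the earlier samples, the law of sample $t$ is therefore within total variation distance $c_1e^{-c_2\log^2(t+1)}$ of the stationary law, for some $c_1,c_2>0$. These distances are summable. By successive maximal couplings and the Borel–Cantelli lemma, the samples almost surely agree with an i.i.d. sequence from some time on. With shared internal randomness, the two runs apply the same affine maps to $\theta$ from the next cycle onward.

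Recursion (23) gives almost sure convergence of the i.i.d. run from any fixed cycle and any fixed starting point in the range of $C$. Apply this to every cycle index and to finitely many points that affinely span that range. Convergence then holds simultaneously for all starting cycles and points, including the random ones produced by the coupling. $\square$

## 5 Extensions to unknown conditioning and to control

The bound $\lambda$ can be learned in linear time and memory, so that the algorithm needs to know only $\gamma$ and $\rho$.

**Theorem 5.1** (Unknown $\lambda$). *In the setting of Theorem 4.1 or 4.4, there is a version of MTD(0), with the same order of memory and time per step, that is not given $\lambda$ and converges with probability one to a limit satisfying (12).*

*Proof.* From $\ell$ independent feature vectors $\phi_0,\dots,\phi_{\ell-1}$, form $z_0=\phi_0$ and $z_j=z_{j-1}-\phi_j(\phi_j^\top z_{j-1})$, and let $Y_\ell=\sum_{j<\ell}(j+1)\phi_0^\top z_j$. This takes $O(n)$ memory and time per sample. We have $|Y_\ell|\le\ell^2$ and

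$$\mathsf EY_\ell=\sum_{j<\ell}(j+1)\operatorname{tr}\big(C(I-C)^j\big)\longrightarrow\operatorname{tr}C^+,$$

where $C^+$ is the pseudoinverse. In round $\ell=1,2,\dots$, average $\ell^6$ copies of $Y_\ell$. The variances of these averages are summable, so they converge almost surely to $\operatorname{tr}C^+$. By the coupling above, the same holds along a trajectory.

Let $1/\lambda$ be the least number in $\{1,2,4,\dots\}$ that is at least every average so far, and restart MTD(0) whenever it changes. Almost surely it changes finitely often. Its final value is at least $\operatorname{tr}C^+$, so the final $\lambda$ is valid. There are countably many pairs of a restart time and a valid dyadic $\lambda$, and the run for each pair converges almost surely to a limit satisfying (12). $\square$

An accurate evaluation method can also be placed inside policy iteration. The following consequence uses the usual error-propagation argument (Bertsekas & Tsitsiklis 1996; Munos 2003).

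**Theorem 5.2** (Off-policy control). *Let state–action pairs be drawn i.i.d. from $\mu$, with $\Pr(s'|s,a)\le\rho\,\mu(s',a')$ for all $s,a,s',a'$. Suppose that $Q^\pi$ is uniformly within $e$ of a linear function of the features for every deterministic $\pi$. Starting from a deterministic $\pi_0$, evaluate $\pi_i$ by MTD(0) on $T$ fresh samples, using (13) with $\eta=1$, and let $\pi_{i+1}$ be greedy for the result. Then*

$$\mathsf E\|Q^*-Q^{\pi_i}\|_\infty\le\frac{2\gamma^i}{1-\gamma}+\frac{2\sqrt\rho}{(1-\gamma)^2}\Big(\frac{8e}{1-\gamma}+\sqrt{\frac MT}\Big),$$

*where $M$ is polynomial in $n,1/\lambda,\rho,1/(1-\gamma)$. The memory is $O(kn)$.*

*Proof.* Every deterministic policy satisfies A2. Write $\pi=\pi_i$ and $\pi'=\pi_{i+1}$, let $\hat Q$ be the estimate of $Q^\pi$, and put $D=2\sqrt\rho\,\|\hat Q-Q^\pi\|_2$. Under any $\Pr(\cdot|s,a)$, the mean of $2\max_{a'}|\hat Q-Q^\pi|(s',a')$ is at most $D$, by the Cauchy–Schwarz inequality.

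Let $\mathcal T^{\pi'}$ and $\mathcal T$ be the policy and optimality Bellman operators. Greediness gives $\mathcal T^{\pi'}Q^\pi\ge\mathcal TQ^\pi-D\ge Q^\pi-D$. Iterating yields $Q^{\pi'}\ge Q^\pi-D/(1-\gamma)$, and applying $\mathcal T^{\pi'}$ once more yields $Q^{\pi'}\ge\mathcal TQ^\pi-D/(1-\gamma)$. Thus

$$\|Q^*-Q^{\pi'}\|_\infty\le\gamma\|Q^*-Q^\pi\|_\infty+D/(1-\gamma).$$

Bound $\mathsf ED$ by Theorem 4.1 and iterate over $i$. $\square$

## 6 Limits on any algorithm

We now show that the factor in (1), the condition on $p$, and the dependence of $W$ on $\lambda$ all reflect real obstacles. Say that an algorithm has *factor $K$ at exponent $p\in[2,\infty]$* if, on every i.i.d. problem satisfying A1, almost surely

$$\limsup_t\|V_{\theta_t}-V\|_2\le K\min_\theta\|V_\theta-V\|_p .$$

The algorithm may have unlimited memory and may know $\gamma$, $\rho$ and $C$. Our construction joins the aliased pair of states of Amortila, Jiang and Szepesvári (2023) to a geometrically amplifying chain, in the manner of Wang, Foster and Kakade (2021).

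**Theorem 6.1.** *Let $\gamma\in(0,1)$, $\rho>1$, and $p^*=\log\rho/\log(1/\gamma)$.*

*(a) At every exponent, $K\ge2\gamma(1-1/\rho)/(1-\gamma)$.*

*(b) If $p<p^*$, that is, if $\gamma\rho^{1/p}>1$, then no algorithm has a finite factor.*

*(c) For arbitrarily small $\lambda$, there are two problems with $n=1$, $C=\lambda$ and $V=\pm\phi$ such that the following holds. Any estimate based on at most $\frac12\big((1-1/\rho)/\lambda\big)^{p^*/2}$ samples has parameter error at least 1, with probability at least $1/4$, on one of them.*

*Proof.* Take states $0,\dots,\ell+1$, each leading to the next, with the last absorbing. Let $\mu(i)=(1-1/\rho)\rho^{-i}$ and $\phi(i)=\gamma^{\ell-i}$ for $i\le\ell$. Let $\mu(\ell+1)=\rho^{-\ell-1}$ and $\phi(\ell+1)=1$. Then A1 holds.

Give reward $-1/\rho$ at state $\ell$, reward $1-1/\rho$ at state $\ell+1$, and zero elsewhere. In a second problem, draw the rewards at both of these states from the $\mu$-weighted mixture of the two values, which has mean zero. The two problems generate the same data distribution. The second has $V=0$, so an algorithm with a finite factor must have $\theta_t\to0$ on both. Its limiting error on the first is $\|V\|_2$, where

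$$V(\ell+1)=\frac{1-1/\rho}{1-\gamma},\qquad V(\ell)=V(\ell+1)-1,\qquad V(i)=V(\ell)\phi(i)\quad(i\le\ell).$$

For (a), take $\ell=0$. The best uniform error is $1/2$, whereas $\|V\|_2\ge\mathbb E[V(s)]=\gamma(1-1/\rho)/(1-\gamma)$.

For (b), note that $\gamma\rho>1$, so $V(\ell)=(\gamma-1/\rho)/(1-\gamma)$ is a positive constant. The parameter $\theta=V(\ell)$ has $L_p$ error $\rho^{-(\ell+1)/p}$, whereas $\|V\|_2\ge\sqrt{1-1/\rho}\,\gamma^\ell V(\ell)$. The ratio grows like $(\gamma\rho^{1/p})^\ell$.

For (c), give both final states the reward $1-\gamma$, or both the reward $-(1-\gamma)$. Then $V=\pm\phi$. With at most $\rho^\ell/2$ samples, there is probability at least $1/2$ that no sample starts in either final state. On that event the data do not depend on the sign, and every estimate is at distance at least 1 from one of $\pm1$. Finally, $\lambda=C\to0$ as $\ell\to\infty$, and $\lambda\ge(1-1/\rho)\gamma^{2\ell}$ gives $\rho^\ell\ge((1-1/\rho)/\lambda)^{p^*/2}$. $\square$

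For $\rho\ge2$ and $\gamma\ge1/2$, the factor in (1) is thus optimal up to a constant. Its ratio to the lower bound tends to one as $\gamma\to1$, $\rho\to\infty$ and $\eta\to0$. Part (c) shows that, without a condition such as A2, the sample size must contain a power of $1/\lambda$ proportional to $p^*$.

## 7 Related work

GTD, GTD2 and TDC (Sutton, Szepesvári & Maei 2008; Sutton et al. 2009) share their limit with least-squares TD. Amortila, Jiang and Szepesvári (2023) characterized the approximation factor of that limit, which is unbounded as the TD matrix approaches singularity. For distributions of full support, they also obtained an asymptotic maximum-norm factor of order $1/(1-\gamma)$, using a model over all distinct feature vectors. Xie and Jiang (2021) showed that realizability suffices under A2, by a tournament that enumerates the function class. Neither method has linear complexity.

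Emphatic TD (Sutton, Mahmood & White 2016) has linear complexity, converges (Yu 2015), and has an approximation guarantee (Hallak, Tamar, Munos & Mannor 2016). It needs consecutive transitions and the behavior probabilities, and its products of likelihood ratios can have infinite variance. Truncation (Zhang & Whiteson 2022) bounds the variance, but the products remain and can be exponential in the truncation length. Under A2, the weights of MTD(0) are $O(\rho/(1-\gamma))$ for fixed $\eta$.

Another approach learns the ratio between the target and sampling distributions (Hallak & Mannor 2017; Gelada & Bellemare 2019; van der Laan & Kallus 2026). Its accuracy depends on how well a second function class represents that ratio. Li and Jiang (2026) reweight a batch of data by recursive moment matching. Our stages are also recursive, but they require only one-sided domination of second moments, and our weights need not approximate any density ratio.

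The closest work is that of Kolter (2011), who introduced the idea of reweighting off-policy data to satisfy a linear matrix inequality and enforced it by semidefinite programming. Roderick, Manek, Berkenkamp and Kolter (2023) made that approach scalable with a low-rank dual variable. Their choice of rank is empirical, and their method needs an additional approximator for a conditional expectation. Theorem 4.1 supplies a rank that provably suffices for all features, a convergent procedure for finding the weights, and a near-optimal error bound.

Several of our tools have earlier sources. Low-rank factorization of semidefinite programs is due to Burer and Monteiro (2003). Averaging second-order conditions over columns to obtain an $O(1/k)$ error, as in (7), follows Mei, Misiakiewicz, Montanari and Oliveira (2017). Ge, Huang, Jin and Yuan (2015) showed that noisy gradient descent escapes saddle points, and the entropy argument in Lemma 4.2 is modeled on the analysis of averaged Langevin dynamics by Balasubramanian, Chewi, Erdogdu, Salim and Zhang (2022). The $L_p$ analysis of distribution mismatch goes back to Munos (2007).

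## 8 Conclusion

Both guarantees of on-policy TD(0) can be recovered off-policy, from isolated transitions, with memory and computation per step linear in the number of features. The weights that accomplish this are bounded and are described by a number of vectors that does not grow with the features or the states.

The result establishes what is possible, and we have not tested the algorithm experimentally. The parameter settings were chosen to simplify the proof, and the polynomial $M$ has high degree. We do not know whether the number of auxiliary vectors must grow with the horizon, or whether the frozen copy and the restarts can be removed.
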